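# LINEAR ADDITIVE MODELS IN d ≥ 3 DIMENSIONS: THE LEAST NUMBER OF FULL-DIMENSIONAL STEP DISTRIBUTIONS THAT ALLOWS RECURRENCE IS ⌊d/2⌋ + 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear additive model, each response adds a random increment to a strength variable, and the distribution of the increment depends on the response. We study models with $k$ responses and a strength in $\mathbb R^d$, $d\ge3$. We assume only that the support of each increment distribution spans $\mathbb R^d$.

We show that if $k\le d/2$, the strength tends to infinity almost surely, however the responses are chosen from the past. If $k>d/2$, we construct symmetric distributions on $\mathbb Z^d$, with finite moments of order $2-1/k$, and a response rule under which the strength is a recurrent Markov chain.

The least number of distributions that allows recurrence is therefore $\lfloor d/2\rfloor+1$. For distributions with mean zero and more than two moments, the number was known to be $d$. We show that it is still $d$ under mean zero and finite variance.

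## CHAPTER 1. INTRODUCTION

Martin (1973) asked whether an adaptive plan that reweights its strategies by their payoffs will settle on one of them. With two strategies and noisy payoffs, she treated the logarithm of the ratio of the weights as the strength in a linear additive model. These models were analyzed by Norman (1970), following Luce (1959) and Lamperti and Suppes (1960). Norman's classification requires nonzero mean increments, and Martin's Theorem 4.24 takes up the case of zero means. She proposed extending these results to more dimensions.

In several dimensions, the first question is whether the strength must escape to infinity or can keep returning to its starting point. If its coordinates are logarithms of odds, each return erases what has been learned. With one increment distribution the answer is classical. Every genuinely $d$-dimensional random walk with $d\ge3$ escapes, without any moment assumption (Chung and Fuchs, 1951). We ask how many distributions are needed before a choice among them can prevent this.

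Probabilists have studied this question under the name of self-interacting random walks, prompted by Benjamini, Kozma and Schapira (2011). The closest work is that of Peres, Popov and Sousi (2013). They proved transience for two distributions with mean zero and $2+\beta$ moments in $d\ge3$ dimensions. They also built a recurrent walk from $d$ bounded distributions with mean zero, and observed that a counting argument gives transience when $d\ge2k+1$. Eldan, Nazarov and Peres (2018) showed that $d-1$ distributions with mean zero and $2+\beta$ moments always give transience.

Related effects are known in other settings. Georgiou, Menshikov, Mijatović and Wade (2016) obtain recurrence in every dimension from covariances that vary with direction. Durrett, Kesten and Lawler (1991) show that switching among fair games with infinite variance can give transience on the line.

In the present work we find the number without moment assumptions. Let $d\ge3$, and suppose the support of each distribution spans $\mathbb R^d$.

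1. If $k>d/2$, there are $k$ symmetric distributions with finite moments of order $2-1/k$ and a recurrent model that uses them (Theorem 3.6). In particular, two distributions with mean zero suffice in three dimensions.
2. If $k\le d/2$, every choice of distributions and every rule gives transience (Theorem 4.7). The new case is $d=2k$, where the counting argument fails.

Heavy tails usually help a walk to escape. Here they cut the number of distributions needed for recurrence nearly in half.

The second result applies to every response rule, including logistic ones. The first uses a specially constructed rule. Its increments have infinite variance, so they lie outside the exponential moment assumption of Norman and Martin.

## CHAPTER 2. LINEAR ADDITIVE MODELS

**Definition 2.1:** A distribution on $\mathbb R^d$ is *full* if its support is not contained in a proper linear subspace.

**Definition 2.2:** A *walk generated by* $Q_1,\dots,Q_k$ is a process $(L_t,X_t)$, $t=0,1,\dots$, in $\mathbb R^d\times\{1,\dots,k\}$, adapted to a filtration $\mathcal F_t$, such that $L_0$ is constant and
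$$P(L_{t+1}-L_t\in\cdot\mid\mathcal F_t)=Q_{X_t}.$$
We call $L_t$ the *strength* and $X_t$ the *response*. The walk is *transient* if $|L_t|\to\infty$ a.s.

**Definition 2.3:** The walk is a *linear additive model* if, given $L_t$ and all earlier strengths and responses, $X_t=i$ with probability $p_i(L_t)$, where the functions $p_i$ are strictly positive.

Our transience theorems hold for all walks. The next lemma turns a rule with memory into a linear additive model. The argument is of the kind used by Ornstein (1969).

**Lemma 2.4:** Let $Q_1,\dots,Q_k$ be distributions on $\mathbb Z^d$, each giving positive mass to all $2d$ unit steps. Suppose there is a finite set $K$ such that, from every starting point, some walk generated by the $Q_i$ reaches $K$ a.s. Then there is a linear additive model with these distributions in which $L_t$ is irreducible and recurrent.

*Proof:* We define $p$ on increasing finite sets $F_n$. Start with any positive $p$ on $F_1=K\cup\{0\}$.

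Suppose $p$ is defined on $F_n$. Start at $0$, follow $p$ on $F_n$, and after each exit use the hypothesis until $F_n$ is reached again. This walk visits $F_n$ infinitely often. At each visit, the probability of reaching $0$ within a bounded number of steps is bounded below. Hence the walk returns to $0$ a.s.

Choose a finite $F_{n+1}\supset F_n\cup\{-n,\dots,n\}^d$ such that the return precedes the exit from $F_{n+1}$ with probability greater than $1-1/n$. Maximizing this probability, with $p$ fixed on $F_n$, is a finite Markov decision problem. It has an optimal rule depending only on the current state (Derman, 1970). The probability is lower semicontinuous in that rule, so we may make the rule positive and keep the strict inequality.

The resulting $p$ on $\mathbb Z^d$ gives return probability one. Irreducibility follows from the unit steps. ∎

We first treat finite variance, using the following result of Eldan, Nazarov and Peres (2018).

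> If $d\ge3$ and $k\le d-1$, then for any positive definite $d\times d$ matrices $A_1,\dots,A_k$ there is a matrix $M$ with $\operatorname{tr}(MA_iM^T)>2\lambda_{\max}(MA_iM^T)$ for all $i$.

The inequalities are strict, so $M$ may be taken invertible. The use of a negative power of the norm under this condition is due to Peres, Popov and Sousi.

**Theorem 2.5:** Let $d\ge3$ and $k\le d-1$. Every walk generated by $k$ full distributions with mean zero and finite variance is transient.

*Proof:* After a change of coordinates, the covariances satisfy $\operatorname{tr}A_i>(2+\alpha)\lambda_{\max}(A_i)$ for some $\alpha>0$. Put $w(x)=\rho^2+|x|^2$, $f=w^{-\alpha/2}$ and $v=f/w$. Then $\operatorname{tr}(A_i\nabla^2f)\le-4cv$, with $c>0$ independent of $\rho$.

Expand $f(x+y)$ to second order at $x$. If $|y|\le\varepsilon\sqrt{w(x)}$, the remainder is at most $C\varepsilon|y|^2v(x)$. Otherwise it is at most $C_\varepsilon|y|^2(v(x)+v(x+y))$. For small $\varepsilon$ we obtain
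$$\int f(x+y)\,dQ_i(y)-f(x)\le-cv(x)+C_\varepsilon\int_{|y|>\varepsilon\rho}|y|^2\big(v(x)+v(x+y)\big)\,dQ_i(y).$$
Let $M_T=\sup_aE\sum_{t<T}v(L_t-a)$, which is finite. Summing the inequality for each translate of $f$ gives
$$cM_T\le\rho^{-\alpha}+2C_\varepsilon M_T\sum_i\int_{|y|>\varepsilon\rho}|y|^2\,dQ_i .$$
For large $\rho$ this bounds $M_T$ uniformly in $T$. Hence $\sum_tv(L_t)<\infty$ a.s. ∎

## CHAPTER 3. RECURRENT MODELS

Let $k\ge2$ and $d=2k-1$. We use jumps at widely separated scales, a device familiar from Shepp (1964).

The idea is as follows. At each scale the $k$ responses act triangularly on $k$ pairs of coefficients. Planar recurrence lets us clear these pairs one after another. Since $2k=d+1$, one coordinate axis carries two of the coefficients, an integer part and a remainder. The large reduction needed to reach the next scale can then be made modulo the integer part. It takes place on a cylinder, where hitting a point is much easier than in the plane.

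We need two estimates, which are proved in Appendix A.

**Lemma 3.1:** Consider two independent simple random walks in continuous time, started at $(a,b)$. Let $U\ge2$, and let $\pi$ be the probability that the pair does not visit $(0,0)$ by time $U$. There is an absolute constant $C_0$ such that:

(a) If both walks are on $\mathbb Z$, with jump rates $1$ and $\Lambda\ge1$, and $|a|\le D$, $|b|\le D\sqrt\Lambda$ with $D\ge2$, then $\pi\le C_0\log D/\log U$.

(b) Let $B\ge2$ be an integer. If the first walk is on $\mathbb Z$ with rate $B^2$, the second is on $\mathbb Z/B^2\mathbb Z$ with rate at least $B^4$, and $|a|\le4B$, then $\pi\le C_0\log B/\sqrt U$.

Fix $\varepsilon\in(0,1/10]$ with $(2k+1)kC_0\varepsilon\le1/4$. Put
$$\kappa_r=\varepsilon^{k+1-r}\quad(0\le r\le k),\qquad\delta=\frac{\kappa_0}{4k+4},\qquad n_0=8kd .$$
The integer $B$ will be large. In this chapter $o(1)$ refers to $B\to\infty$, uniformly in $n>n_0$ and in the starting point.

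**Definition 3.2:** Let $e_0,\dots,e_{d-1}$ be the coordinate vectors. For integers $s,n\ge0$ put
$$g_s=B^{\lfloor s/d\rfloor}e_{s\bmod d},\qquad\lambda_n=B^{-2(1+\delta)n/k}.$$
Number the responses modulo $k$. While response $i$ is in force, the strength moves in continuous time by the following independent streams of jumps, each with a fair sign:

1. $\pm g_{2n}$ at rate $\lambda_n$, for every $n\equiv i\pmod k$;
2. *unit jumps* $\pm e_a$ at rate $1$, for every $a$.

Let $Q_i$ be the distribution of one jump under response $i$.

Each $Q_i$ is symmetric and full. Since $|g_{2n}|\le B^{2n/d}$, it has a finite moment of order $d/k=2-1/k$. If we switch responses at stopping times, the successive positions form a walk generated by the $Q_i$. Here $\mathcal F_t$ contains the history up to the next jump, including the time of that jump but not its value.

For $n\ge n_0$ define the box
$$K_n=\Big\{\sum_{j=1}^d\xi_jg_{2n-j}:|\xi_j|\le3\Big\}.$$
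Since $g_{s+d}=Bg_s$, we have $K_n\subset K_{n+1}$ and $BK_n\subset K_{n+k}$. The *level* of $x$ is the least $n\ge n_0$ with $x\in K_n$.

Suppose the strength has level $n>n_0$. Write it as $\sum_{j\ge1}\xi_jg_{2n-j}$, with $|\xi_j|\le3$ for $j\le d$ and $\xi_j=0$ for $j>d$. We record later jumps in these coefficients. Because $2k=d+1$,
$$g_{2(n-r-hk)}=B^{-h}g_{2n-2r-h}.$$
Thus, for $0\le r\le k$ and $h\ge0$, the stream with index $n-r-hk$, when it exists, acts as follows:

> Under response $n-r$, the coefficient $\xi_{2r+h}$ makes steps $\pm B^{-h}$ at rate $\lambda_{n-r}B^{2(1+\delta)h}$.

Jumps with $h<0$, or with $r=h=0$, are called *oversize*. Oversize jumps and unit jumps are kept in a separate sum and do not change the coefficients.

**Definition 3.3:** A *cycle* at level $n$ consists of moves $0,1,\dots,k$. A value is *accessible* to a coefficient if it can be reached by the steps of the current move. Ties are broken in a fixed way.

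1. *Move 0.* Use response $n$. Stop when, simultaneously, $\xi_1$ has its accessible value nearest to $0$ and $\xi_2\bmod1$ has its accessible value nearest to $0$. The time limit is $B^{-\delta}/\lambda_n$.
2. *Move $r$, for $1\le r\le k$.* Use response $n-r$. Stop when $\xi_{2r}$ and $\xi_{2r+1}$ simultaneously have their accessible values nearest to $0$. The time limit is $B^{2\kappa_r}/\lambda_{n-r}$.

A move that reaches its time limit *fails*, and the next move begins.

**Lemma 3.4:** A cycle at level $n$ ends in $K_{n-1}$ with probability at least $1-kC_0\varepsilon-o(1)$.

*Proof:* We first exclude three events of probability $o(1)$.

The expected number of oversize jumps is at most $2B^{-\delta}+2kB^{2\varepsilon-2}$. So we may assume that there are none.

The cycle lasts at most $(k+1)B^{2\varepsilon}/\lambda_n$. The sum of its unit jumps therefore has $L^2$ norm $O(B^{\varepsilon+(1+\delta)n/k})$. The vectors defining $K_{n-1}$ have length at least $B^{2n/d-3}$. Also $2/d-(1+\delta)/k\ge1/(2kd)$ and $n>8kd$. Hence, with probability $1-o(1)$, the sum of the unit jumps lies in $\frac13K_{n-1}$.

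The change in $\xi_{2r+h}$ during move $r$ is a stopped martingale with second moment at most $B^{2\kappa_r+2\delta h}$. By Chebyshev's inequality, summed over $r$ and $h$, with probability $1-o(1)$ all these changes satisfy
$$|\text{change in }\xi_{2r+h}\text{ during move }r|\le B^{\kappa_r+(2h+1)\delta}.\tag{1}$$

Now consider failures. In move 0, measure time in units of $B^{-2\delta}/\lambda_n$. The two coefficients jump at rates $B^2$ and $B^{4+2\delta}$, and the time limit is $B^\delta$. By Lemma 3.1(b), this move fails with probability $o(1)$.

Let $r\ge1$, and suppose (1) holds for the earlier moves. At the start of move $r$, both $|\xi_{2r}|$ and $|\xi_{2r+1}|$ are at most
$$3+kB^{\kappa_{r-1}+(4k+3)\delta}\le B^{2\kappa_{r-1}}-1 .$$
Apply Lemma 3.1(a) with $\Lambda=B^{2+2\delta}$, $D=B^{2\kappa_{r-1}}$ and $U=B^{2\kappa_r}$. The conditional probability of failure is at most $C_0\varepsilon$.

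Suppose none of these exceptions occurs. Move 0 leaves $|\xi_1|\le1/B$, and leaves $\xi_2$ within $1/B$ of an integer. Move 1 changes $\xi_2$ by integers, so it leaves $|\xi_2|\le1/B$. Move $r$ does not change $\xi_j$ for $j<2r$. At the end, therefore,
$$|\xi_1|,|\xi_2|\le1/B,\qquad|\xi_j|\le1/2\quad(3\le j\le d+2),$$
and by (1), $|\xi_j|\le(k+1)B^{\varepsilon+(2j+1)\delta}$ for $j>d+2$.

Express the sum in the basis $g_{2n-j}$, $3\le j\le d+2$, which defines $K_{n-1}$. The coefficient of $g_{2n-j}$ is $\sum_hB^{-h}\xi_{j+hd}$. The only terms with $h<0$ are $B\xi_1$ for $j=d+1$ and $B\xi_2$ for $j=d+2$. So each coefficient has absolute value at most
$$1+\tfrac12+(k+1)\sum_{h\ge1}B^{2\varepsilon-(1-\varepsilon)h}\le2 .$$
Adding the unit jumps leaves the strength in $K_{n-1}$. ∎

**Lemma 3.5:** For large $B$, the level $n'$ after a cycle at level $n>n_0$ satisfies $E[n'-n]\le-1/2$.

*Proof:* Let $\|\cdot\|$ be the norm with unit ball $K_n$. Then $\|g_{2n-j}\|\le B^{1-j/d}$ for every integer $j\le2n$.

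In one move, a recorded stream with parameter $h\ge0$ contributes a displacement of expected norm at most $B^{\varepsilon+\delta h}B^{1-h/d}$, by the second moment bound above. An oversize stream with parameter $h\le0$ makes at most $B^{2\varepsilon-2|h|}$ jumps on average, each of norm at most $B^{1+|h|(1+1/d)}$. Both bounds sum geometrically, and the unit jumps contribute $o(1)$. Thus the final position has expected norm at most $B^{3/2}$.

Since $B^hK_n\subset K_{n+hk}$, Markov's inequality gives $P(n'>n+hk)\le B^{3/2-h}$. Hence $E(n'-n-2k)^+=o(1)$. By Lemma 3.4,
$$E[n'-n]\le-1+(2k+1)kC_0\varepsilon+o(1)\le-3/4+o(1).\qquad∎$$

**Theorem 3.6:** Let $k\ge2$ and $d\le2k-1$. There are full symmetric distributions $Q_1,\dots,Q_k$ on $\mathbb Z^d$, with finite moments of order $2-1/k$, and a linear additive model with these distributions in which $L_t$ visits every point of $\mathbb Z^d$ infinitely often a.s.

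*Proof:* Let $d=2k-1$, and repeat cycles, each at the current level. By Lemma 3.5 and optional stopping, level $n_0$ is reached after finitely many cycles a.s. The set $K_{n_0}\cap\mathbb Z^d$ is finite, so Lemma 2.4 applies.

For smaller $d$, project this walk onto the first $d$ coordinates and apply Lemma 2.4 to the projected distributions. ∎

## CHAPTER 4. TRANSIENT MODELS

In this chapter $Q_1,\dots,Q_k$ are arbitrary full distributions on $\mathbb R^d$. Positive constants $c,C$ depend only on them and may change from line to line.

### Section I: Counting Visits

We compare the walk with a sum of $k$ independent random walks, each having its own time parameter. This is the counting idea mentioned in Chapter 1. For the Fourier analysis of such sums, see Khoshnevisan and Xiao (2002).

Let $P_ih(x)=\int h(x+y)\,dQ_i(y)$. For $n\in\{0,1,\dots\}^k$, put $P^n=\prod_iP_i^{n_i}$ and $|n|=\sum_in_i$.

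**Lemma 4.1:** For nonnegative functions $h$ and $\omega$,
$$E\sum_{t\ge0}\ \sum_{n:\,n_{X_t}=0}\omega(t+|n|)\,P^nh(L_t)\le\sum_n\omega(|n|)\,P^nh(L_0).$$

*Proof:* Let $G(t,x)=\sum_n\omega(t+|n|)P^nh(x)$. The $P_i$ commute, so for each $i$,
$$G(t,x)=P_iG(t+1,\cdot)(x)+\sum_{n:\,n_i=0}\omega(t+|n|)P^nh(x).$$
Put $x=L_t$ and $i=X_t$, take expectations, and iterate. ∎

Let $\psi_i=1-\widehat Q_i$, where $\widehat Q_i$ is the characteristic function. Since $Q_i$ is full, $\operatorname{Re}\psi_i(\theta)\ge c|\theta|^2$ on some ball $|\theta|\le\theta_0$. Choose $h_0\ge0$, with $h_0\ge1$ on the unit ball, of the form $h_0(x)=\int e^{\mathrm i\theta\cdot x}\eta(\theta)\,d\theta$, where $\eta$ is bounded and supported in $|\theta|\le\theta_0$. For $\omega_\lambda(t)=(1+\lambda)^{-t-k}$, summing geometric series gives
$$\sum_n\omega_\lambda(|n|)P^nh_0(x)=\int e^{\mathrm i\theta\cdot x}\eta(\theta)\prod_i\frac1{\lambda+\psi_i(\theta)}\,d\theta.\tag{2}$$

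If $d>2k$, this stays bounded as $\lambda\to0$. By the terms $n=0$ in Lemma 4.1, each unit ball is visited finitely often a.s., and the walk is transient.

From now on let $d=2k\ge4$. For a large integer $j$ put $R=e^j$, $\lambda=R^{-2}$, $\Psi_i(\xi)=R^2\psi_i(\xi/R)$, and
$$E_j=\{|L_t|\le1\text{ for some }t\in[R^2,8R^2]\},\qquad I_j=\int_{|\xi|\le j}\prod_i\frac1{|1+\Psi_i(\xi)|}\,d\xi .$$

**Lemma 4.2:** $P(E_j)\le C(I_j+j^{-2})$.

*Proof:* Use Lemma 4.1 with $h=h_0$ and $\omega=\omega_\lambda-\omega_{2\lambda}$, which is at least $c$ on $[R^2,8R^2]$. The difference of the two products in (2) has modulus at most
$$\frac{C\lambda}{\lambda+|\theta|^2}\prod_i|\lambda+\psi_i(\theta)|^{-1}.$$
Substitute $\theta=\xi/R$. The region $|\xi|\le j$ contributes at most $CI_j$. The rest contributes at most $C\int_{|\xi|>j}|\xi|^{-d-2}d\xi\le Cj^{-2}$. ∎

**Definition 4.3:** The index $j$ is *light* if $I_j>j^{-1.01}$.

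The sum of $P(E_j)$ over the other indices is finite. At a light index, the distributions have small truncated second moments. Put
$$A_i(s)=\int_{|y|\le e^s}yy^T\,dQ_i(y),\qquad\Gamma(A_1,\dots,A_k)=\inf_{u_1,\dots,u_k>0}\frac{\det\sum_iu_iA_i}{\prod_iu_i^2}.$$

**Lemma 4.4:** For all large light $j$:

(a) $\int\min(|y|^2,R^2)\,dQ_i\le j^C$ and $\big|\int_{|y|\le R}y\,dQ_i\big|\le j^C/R$.

(b) $\Gamma(A_1(s),\dots,A_k(s))\le j^{2.04}$ for $s\le j/2$.

(c) For $e^{j/20}\le\rho\le R$, the expected number of times $t\le8R^2$ at which $L_t$ lies in any given ball of radius $\rho$ is at most $j^C\rho^2$.

*Proof:* (a) Call the first integral $v$. Then $\operatorname{Re}\Psi_i(\xi)$ is an average of the functions $v(1-\cos\xi\cdot z)/\min(1,|z|^2)$ over a probability distribution on $z\ne0$. Jensen's inequality gives
$$I_j\le\sup_{z\ne0}\int_{|\xi|\le j}\Big(1+v\,\frac{1-\cos\xi\cdot z}{\min(1,|z|^2)}\Big)^{-1}d\xi\le Cj^dv^{-1/2}.$$
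For the last step, integrate in the direction of $z$. There are at most $2+j|z|$ periods, and each contributes at most $Cv^{-1/2}\min(1,|z|)/|z|$. Since $j$ is light, $v\le j^C$.

Let $b=R\int_{|y|\le R}y\,dQ_i$. For $|\xi|\le j$ we have $|\operatorname{Im}\Psi_i(\xi)+\xi\cdot b|\le j^2v$. Suppose $|b|^{1/2}\ge2j^2v$. Then $|\operatorname{Im}\Psi_i|\ge|b|^{1/2}/2$ outside the slab $|\xi\cdot b|\le|b|^{1/2}$. Hence $I_j\le Cj^d|b|^{-1/2}$. In either case $|b|\le j^C$.

(b) For $|\xi|\le j$ we have $\operatorname{Re}\Psi_i(\xi)\ge\xi\cdot A_i(s)\xi/3$. Use $(1+a)^{-1}=\int_0^\infty e^{-u(1+a)}du$ in each factor, and integrate over $\xi$. For every $\beta\in(0,1)$,
$$I_j\le C\int e^{-\sum u_i}\min\Big(j^d,\frac{\Gamma^{-1/2}}{\prod u_i}\Big)\,du\le C_\beta\,j^{d\beta}\,\Gamma^{-(1-\beta)/2}.$$
A sufficiently small $\beta$ gives the claim.

(c) Use Lemma 4.1 with $\omega=\omega_\lambda$ and with $h$ the indicator of the concentric ball of radius $2\rho$. Cover this ball by $C\rho^d$ unit balls. By (2), the right side is at most $Cj\rho^d$.

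Let $x$ lie in the smaller ball, and let $|n|\le j^{-C'}\rho^2$ with $C'$ large. Truncate the steps at $R$, and apply (a) and Chebyshev's inequality. This gives $P^nh(x)\ge1/2$. For each $i$, at least $j^{-C}\rho^{2k-2}$ such vectors $n$ have $n_i=0$. Each visit therefore contributes at least $j^{-C}\rho^{d-2}$ to the left side. ∎

### Section II: A Quadratic Form

We need the trace condition of Chapter 2 with an explicit margin, for a form that depends smoothly on the data. The weights below come from the scaling of Gurvits and Samorodnitsky (2002).

**Lemma 4.5:** Let $d=2k\ge4$ and $A_1,\dots,A_k\ge c_0I$, with $c_0>0$. The infimum defining $\Gamma$ is attained at some $u$ with $\sum u_i=1$. Suppose $u_iA_i\le V_i\le e^\delta u_iA_i$, and put
$$W=\sum_lV_l,\qquad H=W^{-1}-\tfrac13\sum_lW^{-1}V_lW^{-1}V_lW^{-1}.$$
If $\delta$ is sufficiently small in terms of $d$, then $\frac23W^{-1}\le H\le W^{-1}$, and for each $i$,
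$$\lambda_{\max}(HV_i)\le\tfrac23,\qquad\operatorname{tr}(HV_i)\ge\tfrac43+c\,\Gamma^{-1/4}.$$
Here $c>0$ depends only on $d$ and $c_0$.

*Proof:* The ratio defining $\Gamma$ is homogeneous of degree zero and tends to infinity at the boundary of the simplex. So a minimizer exists. Put $W_0=\sum u_lA_l$ and $N_l^0=u_lW_0^{-1/2}A_lW_0^{-1/2}$. These matrices sum to $I$, and stationarity at $u$ gives $\operatorname{tr}N_l^0=2$.

Fix $i$. Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $N_i^0$, and put
$$\gamma_i=(1-\nu_1)+(1-\nu_2)=\nu_3+\dots+\nu_d .$$
The matrix $M=c_0W_0^{-1}$ satisfies $u_lM\le N_l^0$ for all $l$. Let $u_*=\max_{l\ne i}u_l$. In an orthonormal eigenbasis of $N_i^0$, the first two diagonal entries of $M$ are at most $\gamma_i/u_*$. The next two are at most $\gamma_i/u_i$, and the others are at most $1/u_*$. Hadamard's inequality gives
$$c_0^d/\Gamma=\det M\prod_lu_l^2\le\gamma_i^4.\tag{3}$$

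Now put $N_l=W^{-1/2}V_lW^{-1/2}$. As $\nu$ runs through the eigenvalues of $N_i$, the ratios $\nu/(1-\nu)$ are the minimax values of $x\cdot V_ix\,/\,x\cdot(W-V_i)x$. In passing from $N_i^0$ to $N_i$, these ratios change by factors in $[e^{-\delta},e^\delta]$. The same is then true of each $\nu$ and each $1-\nu$. Since $\nu_2\ge1/d$,
$$\operatorname{tr}N_i\ge2-2(e^\delta-1)\gamma_i,\qquad\operatorname{tr}(N_i^2-N_i^3)\ge e^{-3\delta}d^{-2}\gamma_i.\tag{4}$$

The matrix $H'=W^{1/2}HW^{1/2}$ equals $I-\frac13\sum_lN_l^2$, so it lies between $\frac23I$ and $I$. Also $HV_i$ is similar to $H'N_i$. Since $H'\le I-\frac13N_i^2$ and $\nu-\nu^3/3\le2/3$ on $[0,1]$, the eigenvalue bound follows.

Finally, $\sum_{l\ne i}N_l^2\le I-N_i$, so
$$\operatorname{tr}(H'N_i)\ge\tfrac23\operatorname{tr}N_i+\tfrac13\operatorname{tr}(N_i^2-N_i^3).$$
Apply (3) and (4). ∎

### Section III: The Critical Dimension

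We now let the quadratic form follow the truncated second moments from scale to scale. A small convex correction pays for its variation. The underlying drift calculation is of the type introduced by Lamperti (1960).

**Lemma 4.6:** $P(E_j)\le j^{-2}$ for all large light $j$.

*Proof:* Put
$$\ell=j^{0.6},\quad\delta=j^{-0.39},\quad\gamma=j^{-0.51},\quad\alpha=j^{-0.55},\quad m=(\log j)^2 .$$
Both $e^{-m}$ and $e^{-\alpha\ell/2}$ decay faster than every power of $j$.

*1. Choice of scales.* For $s\in[j/10,j/5]$, fullness and Lemma 4.4(a) give $c_0I\le A_i(s)\le j^CI$. The nondecreasing function $D(s)=\sum_i\log\det A_i(s)$ therefore varies by at most $C\log j$ there. Choose a subinterval $J=[s_0,s_0+\ell]$ on which it varies by at most $\delta$. For $s\le s'$ in $J$,
$$A_i(s)\le A_i(s')\le e^{D(s')-D(s)}A_i(s).$$

Apply Lemma 4.5 to the $A_i(s_0)$, with $V_i(s)=u_iA_i(s)$. By Lemma 4.4(b), the resulting forms $H(s)$ satisfy
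$$\lambda_{\max}(H(s)V_i(s))\le\tfrac23,\qquad\operatorname{tr}(H(s)V_i(s))\ge\tfrac43+c\gamma\qquad(s\in J).\tag{5}$$

Use coordinates in which $\sum_iV_i(s_0)=I$, and write $\|\cdot\|$ for their Euclidean norm. The original norm is still written $|\cdot|$, and $c\|x\|\le|x|\le j^C\|x\|$. Redefine $H$ and $D$ outside $J$ to equal their values at the nearer endpoint. Then
$$\|H(s)-H(s')\|\le C|D(s)-D(s')| .$$
Put $\delta(s)=D(s+m)-D(s-m)$, so that $\delta(s)\le\delta$.

*2. A logarithmic test function.* Fix a smooth probability density supported in $[-1,1]$. Let $\widetilde H$ and $\widetilde D$ be the convolutions of $H$ and $D$ with it. Let $\chi$ vanish near $-\infty$ and satisfy
$$\chi''(s)=m^2\big(\widetilde D(s+m+1)-\widetilde D(s-m-1)\big).$$
Then $\chi''(s)\ge m^2\delta(s)$, $0\le\chi'\le Cm^3\delta$, and $|\chi''|+|\chi'''|\le Cm^2\delta$.

For $x\ne0$ define
$$\sigma(x)=\tfrac12\log\big(x\cdot H(s_0)x\big),\qquad\varphi(x)=\tfrac12\log\big(x\cdot\widetilde H(\sigma(x))x\big)+\chi(\sigma(x)).$$
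Both are $-\infty$ at $0$. We have $\sigma=\log\|x\|+O(1)$ and $\varphi=\sigma+\chi(\sigma)+O(\delta)$. The derivatives of $\varphi$ of order $r=1,2,3$ are $O(\|x\|^{-r})$.

Fix $x$ with $s=\sigma(x)\in J$. Write $H=H(s)$, $V=V_i(s)$, $q=x\cdot Hx$ and $\tau=(Hx)\cdot V(Hx)/q$. By (5), $0\le\tau\le2/3$. Since $\widetilde H(s)-H(s)$, $\widetilde H'(s)$ and $\widetilde H''(s)$ are all $O(\delta(s))$, the first term of $\varphi$ contributes
$$\operatorname{tr}(HV)-2\tau+O(\delta(s))$$
to $q\operatorname{tr}(V\nabla^2\varphi)$. Since $H(s_0)-H=O(\delta)$, we also have
$$q\,\nabla\sigma\cdot V\nabla\sigma\ge(\tau-C\delta)^+,\qquad q\operatorname{tr}(V\nabla^2\sigma)\ge-C\delta .$$
Hence
$$q\operatorname{tr}(V\nabla^2\varphi)\ge c\gamma+2(\tfrac23-\tau)+m^2\delta(s)(\tau-C\delta)^+-C\delta(s)-Cm^3\delta^2 .$$
Now $m^3\delta^2=o(\gamma)$ and $m^2\delta=o(1)$. Treating $\tau\le1/3$ and $\tau>1/3$ separately, we obtain
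$$e^{2s}\operatorname{tr}\big(V_i(s)\nabla^2\varphi(x)\big)\ge c\big(\gamma+m^2\delta(s)\big).\tag{6}$$

*3. Large inward jumps.* Call a step from $x$ to $x+y$ a *plunge* if
$$\sigma(x)\ge s_0\quad\text{and}\quad\sigma(x+y)\le\min(\sigma(x)-m,\ s_0+\ell).$$
A plunge requires $|y|\ge ce^{j/10}$ and $|x+y|\le j^Ce^{-m}\min(|y|,R)$. For each such $y$, apply Lemma 4.4(c) to the ball of this radius about $-y$. The expected number of plunges before time $8R^2$ is then at most
$$j^Ce^{-2m}\sum_i\int\min(|y|^2,R^2)\,dQ_i\le j^{C}e^{-2m}.\tag{7}$$

*4. The drift of $\varphi$.* Let $s=\sigma(x)\in[s_0+\ell/5,\ s_0+4\ell/5]$. Put $\Delta(y)=0$ for a plunge, and $\Delta(y)=\min(\varphi(x+y)-\varphi(x),1)$ otherwise. Then $-2m\le\Delta\le1$. We claim that
$$u_i\int\Delta\,dQ_i\ge c\gamma e^{-2s},\qquad u_i\int\Delta^2\,dQ_i\le Cm^2e^{-2s}.\tag{8}$$

By Lemma 4.4(a),
$$Q_i(|y|>e^{s+m})\le j^Ce^{-2s-2m},\qquad\Big|\int_{|y|\le e^{s+m}}y\,dQ_i\Big|\le j^Ce^{-s-m}.$$
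So, with error at most $j^Ce^{-m}e^{-2s}$, we may discard the steps with $|y|>e^{s+m}$ and subtract $\nabla\varphi(x)\cdot y$ from $\Delta$ on the others.

By Taylor's formula, the steps with $|y|\le e^{s-m}$ then contribute
$$\tfrac12\operatorname{tr}\big(V_i(s)\nabla^2\varphi(x)\big)+O\big((\delta(s)+e^{-m})e^{-2s}\big).$$
For the remaining steps we use $|\Delta-\nabla\varphi(x)\cdot y|\le Cm\|y\|^2e^{-2s}$. This follows from Taylor's formula if $\|y\|\le c\|x\|$, and from $|\Delta|\le2m$ otherwise. Their contribution has absolute value at most
$$Cme^{-2s}\operatorname{tr}\big(V_i(s+m)-V_i(s-m)\big)\le Cm\,\delta(s)e^{-2s}.$$
All these errors are absorbed by (6), which proves the first inequality in (8). The second follows from $|\Delta|\le Cm\min(1,\|y\|e^{-s})$ and the same tail bound.

*5. A bounded test function.* Put $a=s_0+\ell/4$ and $b=s_0+3\ell/4$. Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
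$$f=\min\big(1,\ e^{-\alpha(\varphi-a)}\zeta(\varphi-b)\big).$$
Since $\chi=o(\ell)$ on $J$, we have $f=1$ where $\sigma\le s_0+\ell/5$, and in particular on the unit ball. Also $f=0$ where $\sigma\ge s_0+4\ell/5$. Let
$$\mathcal D_i(x)=\int f(x+y)1\{\text{no plunge}\}\,dQ_i(y)-f(x).$$
There are four cases.

(i) If $\varphi(x)\le a$, then $f(x)=1$ and $\mathcal D_i(x)\le0$.

(ii) If $a<\varphi(x)\le b$, then (8) and $\alpha m^2=o(\gamma)$ give
$$\mathcal D_i(x)\le f(x)\int(e^{-\alpha\Delta}-1)\,dQ_i\le f(x)\int(-\alpha\Delta+\alpha^2\Delta^2)\,dQ_i\le0 .$$

(iii) If $\sigma(x)\ge s_0+\ell$, every step into $\{f>0\}$ is a plunge, so $\mathcal D_i(x)=0$.

(iv) Otherwise $\varphi(x)>b$ and $\sigma(x)\in J$. Then $f\le Ce^{-\alpha\ell/2}$ after every step that is not a plunge. Within distance $c\|x\|$ of $x$, the derivatives of $f$ of order $r=1,2$ are $O(e^{-\alpha\ell/2}\|x\|^{-r})$. Consequently
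$$f(x+y)1\{\text{no plunge}\}-f(x)-\nabla f(x)\cdot y\,1\{|y|\le R\}\le Ce^{-\alpha\ell/2}\,\frac{\min(|y|^2,R^2)}{\|x\|^2}.$$
By Lemma 4.4(a), $\mathcal D_i(x)\le j^Ce^{-\alpha\ell/2}e^{-2\sigma(x)}$.

Divide the region in (iv) into shells of unit width in $\sigma$, and apply Lemma 4.4(c) to each. We obtain
$$E\sum_{t\le8R^2}\mathcal D_{X_t}(L_t)^+\le j^Ce^{-\alpha\ell/2}.\tag{9}$$

*6. Conclusion.* The support of $f$ lies in a ball of radius $j^Ce^{j/5}$. By Lemma 4.4(c), there is a deterministic time $t_0\le R^2$ with $Ef(L_{t_0})\le e^{-j}$.

Start at $t_0$, kill the walk at its first plunge, and stop it on reaching the unit ball or at time $8R^2$. Optional stopping, with (7) and (9), gives
$$P(E_j)\le e^{-j}+j^Ce^{-\alpha\ell/2}+j^Ce^{-2m}\le j^{-2}.\qquad∎$$

**Theorem 4.7:** Let $d\ge3$ and $k\le d/2$. Every walk generated by $k$ full distributions on $\mathbb R^d$ is transient.

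*Proof:* The case $d>2k$ was settled after (2). If $d=2k$, then $k\ge2$, and Lemmas 4.2 and 4.6 give $\sum_jP(E_j)<\infty$. The intervals $[e^{2j},8e^{2j}]$ cover all large times. By the Borel–Cantelli lemma, the unit ball is visited finitely often a.s. Translating the walk gives the same conclusion for each ball in a countable cover of $\mathbb R^d$ by open unit balls. ∎

## CHAPTER 5. CONCLUSIONS

Theorems 3.6 and 4.7 show that, for $d\ge3$, the least number of full distributions that can generate a walk which is not transient is
$$k_d=\lfloor d/2\rfloor+1 .$$
The number is the same if we require symmetric lattice distributions with mean zero, and positive response probabilities that depend only on the current strength.

The number does depend on the moments. Restrict attention to full distributions with mean zero and a finite moment of order $p\ge1$.

- For $p\ge2$ the least number is $d$, by Theorem 2.5 and the example of Peres, Popov and Sousi.
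- For $p\le2-1/k_d$ it is $k_d$. For each fixed $p<2$, this covers all sufficiently large dimensions.

We have not determined the number when $2-1/k_d<p<2$. We also do not know whether the recurrent examples can be realized with a logistic response rule.

## APPENDIX A

*Proof of Lemma 3.1:* Let $p_u(z)$ be the probability that the pair, started at $z$, is at the origin at time $u$. Decomposing at the first visit gives $\int_0^Up_u(z)\,du\le(1-\pi)\int_0^Up_u(0)\,du$. Hence
$$\pi\le\frac{\int_0^U(p_u(0)-p_u(z))\,du}{\int_0^Up_u(0)\,du}.\tag{10}$$

The walk of rate one on $\mathbb Z$ has transition probabilities
$$q_u(a)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-u(1-\cos\theta)}\cos(a\theta)\,d\theta,$$
where in this formula $\pi$ has its usual meaning. It follows that
$$q_u(0)\le\min(1,Cu^{-1/2}),\qquad0\le q_u(0)-q_u(a)\le Ca^2u^{-3/2},$$
and that $q_u(0)\ge cu^{-1/2}$ for $u\ge1$.

(a) Here $p_u(z)=q_u(a)q_{\Lambda u}(b)$. The bounds above give
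$$p_u(0)-p_u(z)\le C\Lambda^{-1/2}\min(u^{-1/2},\,u^{-1},\,D^2u^{-2}).$$
The numerator in (10) is at most $C\Lambda^{-1/2}\log D$. The denominator is at least $c\Lambda^{-1/2}\log U$.

(b) Here $p_u(z)=q_{B^2u}(a)\,r_u(b)$, where $r_u$ is the transition probability on the cycle. Its Fourier expansion gives $r_u(0)\ge B^{-2}$ and
$$|r_u(b)-B^{-2}|\le2B^{-2}\sum_{l\ge1}e^{-8ul^2}\le CB^{-2}u^{-1/2}e^{-u}.$$
For $u\le1$ we have $p_u(0)\le CB^{-2}u^{-1/2}\min(1,B^{-1}u^{-1/2})$. For $u\ge1$ we have $p_u(0)-p_u(z)\le CB^{-3}u^{-3/2}$. The numerator in (10) is therefore at most $CB^{-3}\log B$. The denominator is at least $cB^{-3}\sqrt U$. ∎
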